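\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Seq}{\mathsf{Seq}}
\newcommand{\Proc}{\mathsf{Proc}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\hS}{\widehat{S}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}

\title{Correlation Detection against Devices with Memory\\ and the Curvature of the R\'enyi Mutual Information}
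\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayashi and Tomamichel tested $n$ copies of a bipartite quantum state against a useless device, whose outputs are independent of all its inputs. We ask what changes when the device is only useless round by round, so that each output may depend on earlier inputs through a quantum memory. We treat finite-dimensional states with invertible marginals and information variance $V>0$, at a fixed error of the first kind. The first two terms in the expansion of the optimal error of the second kind do not change, but the coefficient of $\log n$ becomes $\frac12(1-U/V)$. Here $U\in[0,V]$ is the second derivative, at order one, of the gap between the R\'enyi divergence from the product of the marginals and the R\'enyi mutual information. If $0<U<V$, we also show that the coefficient is $\frac12$ for the original problem and $0$ when the device is an arbitrary process matrix. For these states the third order thus separates three causal structures that the first two orders cannot tell apart.
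\end{abstract}

\section{Introduction}

An information measure is best justified by a task whose optimal performance it describes. Hayashi and Tomamichel~\cite{HT16} found such a task for the R\'enyi mutual information. An experimenter prepares $n$ copies of a pure state on $AA'$, keeps the systems $A_i$, feeds the systems $A_i'$ to a device, and receives outputs $B_i$. She must decide between the following hypotheses.
\begin{description}[itemsep=0mm]
\item[null hypothesis] The device is a given memoryless channel, and she holds $\rho_{AB}^{\otimes n}$.
\item[decoupled alternative] The device ignores its inputs, and she holds $\rho_A^{\otimes n}\otimes\sigma_{B^n}$ for some state $\sigma_{B^n}$.
\end{description}
This alternative allows arbitrary correlations among the outputs, but the device cannot use any input, even in a later round. That is a strong assumption. A delay line, for example, is useless for delivering $A_i'$ in round $i$, and it is not covered. The same issue is known in Bell tests as the memory loophole~\cite{BCHKP02}. We therefore consider two larger alternatives.
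\begin{description}[itemsep=0mm]
\item[sequential alternative] In round $i$ the device first emits $B_i$ and then receives $A_i'$. It has an unlimited quantum memory, and the order of the rounds is known.
\item[process alternative] Within each round $B_i$ precedes $A_i'$, but nothing is assumed about the causal order of the rounds. The device is an arbitrary process matrix~\cite{OCB12}.
\end{description}
How much harder is it to detect correlations against these devices?

\paragraph*{Main Results.}
Assume that $\rho_A$ and $\rho_B$ are invertible. Let $I$ be the mutual information of $\rho_{AB}$, and assume that its variance $V$ is positive. The answer involves one more quantity. The R\'enyi mutual information $I_\alpha(A\!:\!B)_\rho=\min_{\sigma_B}D_\alpha(\rho_{AB}\|\rho_A\otimes\sigma_B)$ has the same value and slope at $\alpha=1$ as the divergence with $\sigma_B=\rho_B$. The curvatures can differ, and we define $U$ by
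\begin{align}
D_\alpha(\rho_{AB}\|\rho_A\otimes\rho_B)-I_\alpha(A\!:\!B)_\rho=\frac U2(\alpha-1)^2+O(|\alpha-1|^3).
\end{align}
Equivalently, $U$ is the Kubo--Mori Fisher information at $\alpha=1$ of the curve of optimal marginals $\alpha\mapsto\sigma_B^*(\alpha)$ studied in~\cite{HT16}. It satisfies $0\le U\le V$.

Let $\beta_n$ be the smallest worst-case probability of accepting the null hypothesis wrongly, when the probability of rejecting it wrongly is at most a fixed $\eps\in(0,1)$. We prove that
\begin{align}
-\log\beta_n=nI+\sqrt{nV}\,\Phi^{-1}(\eps)+\gamma\log n+o(\log n), \label{eq:expansion}
\end{align}
where $\Phi$ is the standard normal distribution function and
\begin{align}
\gamma=\begin{cases}
\frac12 & \text{for the decoupled alternative, if } U<V,\\[1mm]
\frac12\big(1-\frac UV\big) & \text{for the sequential alternative,}\\[1mm]
0 & \text{for the process alternative, if } U>0.
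\end{cases}
\end{align}
The middle line is our main theorem. When $U<V$, memory multiplies the optimal error by $n^{U/(2V)+o(1)}$, which gives the curvature of the R\'enyi mutual information an operational meaning. The familiar third-order coefficients are $0$ and $\frac12$, whereas this one varies continuously with the state.

For a classical distribution with information density $\imath$, the two parts of the variance are $U=\Var\Exp[\imath|B]$ and $V-U=\Exp\Var[\imath|B]$. For example, the Z-channel with crossover probability $\frac12$ and uniform input has $U=\frac3{16}(\log3-\frac23\log2)^2$ and $V-U=\frac16(\log2)^2$, so that $\gamma\approx0.257$ for the sequential alternative. To our knowledge the result is new even for classical distributions.

The optimal sequential device is simple to describe. It estimates the running log-likelihood ratio and steers it toward the threshold of the test by emitting, to first order in $u$, the state $\sigma_B^*(1+u)$ for a small adaptive $u$. Steering leaves statistical evidence, which limits how much of it pays off. The device gains a constant each time the number of remaining rounds halves.

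\paragraph*{Related Work.}
The first two terms of~\eqref{eq:expansion} are due to~\cite{Li14,TH13} for a simple alternative and to~\cite{HT16} for the decoupled one. The classical term $\frac12\log n$ goes back to Strassen~\cite{Str62}. In classical channel coding, its presence is tied to the positivity of the reverse dispersion $\Exp\Var[\imath|B]$; see~\cite{Pol10,AW21}, and~\cite{Pol13} for the classical decoupled problem. For a simple quantum alternative, Cheng and Liu~\cite{CL26} proved the third-order converse, and the third-order expansion was completed in~\cite{Att26}. We follow~\cite{CL26} in working with a harmonic mean of the Nussbaum--Szko{\l}a distributions~\cite{NS09}, and we use its variational form in the manner of Kosaki~\cite{Kos86}. Our proofs do not rely on the theorems of~\cite{CL26,Att26}.

Error exponents against adaptive classical adversaries are treated in~\cite{BHLP20,MSW22}. General frameworks for exponents against correlated quantum alternatives are given in~\cite{FFF24,BRT25}. The effect found here is polynomial in $n$, so it does not appear in exponents. Zhu and Wang~\cite{ZW26} prove a Stein's lemma in which the tester, rather than the adversary, has indefinite causal order. Anomalous polynomial rates for steering a random walk to a target occur in~\cite{GPZ14}, in a model where steering is not penalized.

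\paragraph*{Outline.}
Section~\ref{sc:pre} collects our tools and Section~\ref{sc:curv} studies $U$. Section~\ref{sc:prob} defines the three problems and reduces them to estimates of the harmonic mean. Sections~\ref{sc:seq}, \ref{sc:dec} and~\ref{sc:proc} treat the sequential, decoupled and process alternatives. Two proofs are given in the appendices.

\section{Notation and Preliminaries}
\label{sc:pre}

All systems are finite-dimensional and logarithms are natural. As in~\cite{HT16}, we allow a general reference state $\tau_A$ in place of $\rho_A$; the maximally mixed choice gives statements about conditional entropy. We fix $\rho=\rho_{AB}$ and $\tau=\tau_A$, and write
\begin{align}
\zeta=\tau_A\otimes\rho_B,\qquad I=D(\rho\|\zeta),\qquad V=\tr\big[\rho(\log\rho-\log\zeta-I)^2\big].
\end{align}
\emph{Throughout, $\tau_A$ and $\rho_B$ are invertible and $V>0$.} We abbreviate $\rho_n=\rho^{\otimes n}$, $\zeta_n=\zeta^{\otimes n}$, $d=|A||B|$ and $\Phi_n(y)=\Phi\big((y-nI)/\sqrt{nV}\big)$. The divergence $D_\alpha$ is that of Petz. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $\re X=\frac12(X+X^\dagger)$. Positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend only on $\rho$, $\tau$ and parameters declared fixed. Asymptotic estimates are meant for large $n$.

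\subsection{Pinching and Universal State}

The pinching $\cP_\sigma$ by the spectral projectors of $\sigma$ satisfies $X\le|\mathrm{spec}(\sigma)|\,\cP_\sigma(X)$ for $X\ge0$. We use the universal state $\omega_n$ of~\cite[Lem.~1]{HT16} on the joint system $(AB)^n$,
\begin{align}
\omega_n=\frac1{g_n\,n!}\sum_{\pi}d^{\,\mathrm{cyc}(\pi)}\,\pi,\qquad g_n=\binom{n+d^2-1}{n}. \label{eq:universal}
\end{align}
Here $\pi$ runs over the permutations of the $n$ sites and $\mathrm{cyc}$ counts cycles. This state commutes with all permutation invariant operators, and $g_n\omega_n$ dominates all permutation invariant states. We set
\begin{align}
\hS_n=\log\omega_n-\log\zeta_n .
\end{align}

\subsection{Harmonic Error}

For $\sigma\ge0$ on $(AB)^n$ and $y\in\mathbb R$, define the \emph{harmonic error}
\begin{align}
H_\sigma(y)=\min_X\cL_\sigma(X;y),\qquad \cL_\sigma(X;y)=\|\rho_n^{1/2}(1-X)\|_2^2+e^y\|X\sigma^{1/2}\|_2^2,
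\end{align}
where $X$ is an arbitrary operator. It is nondecreasing in $\sigma$, and $H_{a\sigma}(y)=H_\sigma(y+\log a)$. Every test $0\le T\le1$ is a candidate for $X$, so
\begin{align}
\tr[\rho_n(1-T)]+e^y\tr[\sigma T]\ge H_\sigma(y). \label{eq:converse}
\end{align}

Let $\sigma>0$, and take spectral decompositions $\rho_n=\sum_ip_iP_i$ with $p_i>0$ and $\sigma=\sum_jq_jQ_j$. Draw $(i,j)$ with probability $p_i\tr[P_iQ_j]$, and let $S_\sigma$ be the random variable with values $S_{ij}=\log(p_i/q_j)$. Its mean is $D(\rho_n\|\sigma)$. Put $\chi(x)=1/(1+e^{-x})$. Minimizing separately over each block $P_iXQ_j$ gives the minimizer and the minimum,
\begin{align}
X_\sigma(y)=\sum_{i,j}\chi(S_{ij}-y)P_iQ_j,\qquad H_\sigma(y)=\Exp\chi(y-S_\sigma),
\end{align}
together with the identities
\begin{align}
\cL_\sigma(X_\sigma(y)+\Delta;y)&=H_\sigma(y)+\|\rho_n^{1/2}\Delta\|_2^2+e^y\|\Delta\sigma^{1/2}\|_2^2, \label{eq:square}\\
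e^y\|X_\sigma(y)\sigma^{1/2}\|_2^2&=H_\sigma'(y). \label{eq:density}
\end{align}
Thus $H_\sigma$ is the distribution function of $\tS_\sigma$, the sum of $S_\sigma$ and an independent standard logistic variable. For $\sigma=\zeta_n$, the variable $S_\sigma$ is a sum of $n$ bounded i.i.d.\ terms with mean $I$ and variance $V$. The Berry--Esseen theorem gives
\begin{align}
\sup_y|H_{\zeta_n}(y)-\Phi_n(y)|=O(n^{-1/2}). \label{eq:BE}
\end{align}

The variable $S_\sigma$ depends on two incompatible bases. It can nevertheless be estimated by an observable.

\begin{lemma}\label{lm:estimate}
Let $\omega$ be a state that commutes with $\sigma>0$ and satisfies $\rho_n\le g\omega$. Refine the $Q_j$ so that $\omega=\sum_jw_jQ_j$, and let $\hS=\log(w_j/q_j)$. Then $\hS$ has the law of the observable $\log\omega-\log\sigma$ in the state $\rho_n$, and $\Pr[|\hS-S_\sigma|>a]\le(g+1)e^{-a}$.
\end{lemma}

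\begin{proof}
The index $j$ has probability $\tr[\rho_nQ_j]$. Moreover $\Exp[w_j/p_i]\le1$ and $\Exp[p_i/w_j]=\tr[\rho_n^2\omega^{-1}]\le g$. Apply Markov's inequality to both ratios.
\end{proof}

\subsection{Fourier Estimates}

For any $s_0>0$, the \emph{Fej\'er kernel} is a symmetric probability density $k(x)\le C/x^2$ whose Fourier transform vanishes outside $[-s_0,s_0]$. We combine it with the following bound.

\begin{lemma}\label{lm:decay}
If a state $\vartheta$ does not commute with a Hermitian operator $L$, then there are $c,s_0>0$ with $\|\vartheta^{1/2}e^{isL}\vartheta^{1/2}\|_1\le e^{-cs^2}$ for $|s|\le s_0$.
\end{lemma}

\begin{proof}
The left side is the root fidelity of $\vartheta$ and $e^{isL}\vartheta e^{-isL}$. Their trace distance is at least $c|s|$ for small $s$, so the Fuchs--van de Graaf inequality applies.
\end{proof}

\section{Curvature of the R\'enyi Mutual Information}
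\label{sc:curv}

Let $I_\alpha(\rho\|\tau)=\min_{\sigma_B}D_\alpha(\rho\|\tau\otimes\sigma_B)$. We recall from~\cite[App.~B]{HT16} that the minimizer is $\sigma_B^*(\alpha)\propto(\tr_A[\tau^{1-\alpha}\rho^\alpha])^{1/\alpha}$, and that Sibson's identity gives
\begin{align}
D_\alpha(\rho\|\zeta)-I_\alpha(\rho\|\tau)=D_\alpha(\sigma_B^*(\alpha)\|\rho_B). \label{eq:sibson}
\end{align}
The derivative of $\sigma_B^*(\alpha)$ at $\alpha=1$ is the traceless Hermitian operator
\begin{align}
\delta=M_1-\rho_B\log\rho_B-I\rho_B,\qquad M_1=\tr_A[\rho(\log\rho-\log\tau)].
\end{align}
In an eigenbasis of $\rho_B$, with eigenvalues $r_k$, define
\begin{align}
U=\frac{\dd}{\dd u}\tr[\delta\log(\rho_B+u\delta)]\Big|_{u=0}=\sum_{k,l}|\delta_{kl}|^2\int_0^\infty\frac{\dd v}{(1+vr_k)(1+vr_l)}. \label{eq:U}
\end{align}
This is the Hessian of the relative entropy at $\rho_B$ in the direction $\delta$. Hence~\eqref{eq:sibson} equals $\frac U2(\alpha-1)^2+O(|\alpha-1|^3)$, in agreement with the introduction.

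Write $\rho=\sum_a\lambda_aP^a$ with $\lambda_a>0$, and $\tau=\sum_b\tau_bQ^b$. We will use
\begin{align}
o_{ab}=\log(\lambda_a/\tau_b),\qquad \rho^{ab}=\lambda_a\tr_A[Q^bP^a]\ge0, \label{eq:pieces}
\end{align}
which satisfy $\sum\rho^{ab}=\rho_B$ and $\sum o_{ab}\rho^{ab}=M_1$.

\begin{lemma}\label{lm:UV}
We have $0\le U\le V$. If $U<V$, there are $c,s_0>0$ such that $\|\tr_A[\tau^{-is}\rho^{1+is}]\|_1\le e^{-cs^2}$ for $|s|\le s_0$.
\end{lemma}

\begin{proof}
The operators $F_{ab}=\rho_B^{-1/2}\rho^{ab}\rho_B^{-1/2}$ form a POVM. Let $O_r=\sum o_{ab}^rF_{ab}$ and $K=O_1-\log\rho_B-I$. Then $\delta=\rho_B^{1/2}K\rho_B^{1/2}$, and since $O_2\ge O_1^2$,
\begin{align}
V=\sum_{a,b}\tr\big[\rho^{ab}(o_{ab}-\log\rho_B-I)^2\big]=\tr[\rho_BK^2]+\tr[\rho_B(O_2-O_1^2)]\ge\tr[\rho_BK^2].
\end{align}
By Cauchy--Schwarz, the integral in~\eqref{eq:U} is at most $(r_kr_l)^{-1/2}$. Therefore $U\le\sum|K_{kl}|^2\sqrt{r_kr_l}\le\tr[\rho_BK^2]\le V$.

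Let $\psi_{ABC}$ purify $\rho$, with $\rho_C$ invertible, and put $L=\log\rho_C-\log\tau_A$. For every function $f$ we have $\sum f(o_{ab})\rho^{ab}=\tr_{AC}[f(L)\psi]$. Suppose that $L$ commutes with $\rho_{AC}$. Then some Schmidt basis for the cut $B\!:\!AC$ consists of eigenvectors of $L$. It follows that $O_2=O_1^2$ and that $K$ commutes with $\rho_B$, so $U=V$. Thus $U<V$ implies $[L,\rho_{AC}]\ne0$. By Uhlmann's theorem, the trace norm in the statement equals $\|\rho_{AC}^{1/2}e^{isL}\rho_{AC}^{1/2}\|_1$, and Lemma~\ref{lm:decay} applies.
\end{proof}

\section{Problem Definition and Operational Quantities}
\label{sc:prob}

The three alternatives are the following sets of states on $(AB)^n$.
\begin{description}[itemsep=0mm]
\item[$\Dec_n$] consists of the states $\tau^{\otimes n}\otimes\sigma_{B^n}$.
\item[$\Seq_n$] is defined recursively, with $\Seq_0=\{1\}$. It consists of the states $\sigma^+\otimes\tau_{A_n}$, where $\sigma^+\ge0$ acts on $(AB)^{n-1}B_n$ and $\tr_{B_n}\sigma^+\in\Seq_{n-1}$.
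\item[$\Proc_n$] consists of all $\sigma\ge0$ such that $\tr[\sigma(E_1\otimes\dots\otimes E_n)]=1$ whenever $E_i\ge0$ and $\tr_A[\tau E_i]=1_B$ for all $i$.
\end{description}
Up to conjugation by $(\tau^{1/2})^{\otimes n}$, the last two sets are the quantum combs~\cite{CDP09} and the process matrices~\cite{OCB12}. All three are convex and compact, and $\Dec_n\subseteq\Seq_n\subseteq\Proc_n$.

For a family $\cF=(\cF_n)_n$ of alternatives, let
\begin{align}
\beta_n(\eps;\cF)=\min_{0\le T\le1}\Big\{\max_{\sigma\in\cF_n}\tr[\sigma T]\;\Big|\;\tr[\rho_n(1-T)]\le\eps\Big\}.
\end{align}
We say that $\cF$ has \emph{third-order coefficient} $\gamma$ if~\eqref{eq:expansion} holds for every fixed $\eps\in(0,1)$.

Our first bound covers all three alternatives. It uses the operators $E_s=\zeta^{-1/2+is}\rho\,\zeta^{-1/2-is}$, which satisfy $\tr_A[\tau E_s]=1_B$ for every real $s$.

\begin{lemma}\label{lm:crude}
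For $\sigma\in\Proc_n$ and $y\in\mathbb R$, we have $H_\sigma(y)\le\Phi_n(y+\frac12\log n)+O(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $y'=y+\frac12\log n$. The identity $\chi(x)=\int e^{(1/2+is)x}\frac{\dd s}{2\cosh\pi s}$ gives
\begin{align}
X_{\zeta_n}(y')=\int e^{-(1/2+is)y'}\big(\rho^{1/2+is}\zeta^{-1/2-is}\big)^{\otimes n}\frac{\dd s}{2\cosh\pi s}.
\end{align}
Since $\tr[\sigma E_s^{\otimes n}]=1$, we get $\|X_{\zeta_n}(y')\sigma^{1/2}\|_2\le e^{-y'/2}$. Using this operator in $\cL_\sigma(\,\cdot\,;y)$ yields $H_\sigma(y)\le H_{\zeta_n}(y')+n^{-1/2}$. Now apply~\eqref{eq:BE}.
\end{proof}

The minimizer $X_\sigma$ is generally not a test. The next proposition, proved in Appendix~\ref{app:transfer}, converts it into one with little loss.

\begin{proposition}\label{pr:transfer}
Let $\sigma\in\Proc_n$, $\bar\sigma=\frac12(\sigma+\zeta_n)$ and $\ell\in\mathbb R$. There is a test $T$ with
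\begin{align}
\tr[\rho_n(1-T)]\le H_{\bar\sigma}(\ell)+\frac C{\sqrt n},\qquad \tr[\sigma T]\le Ce^{-\ell}\,\frac{(\log n)^5}{\sqrt n}.
\end{align}
\end{proposition}

\begin{corollary}\label{cor:reduction}
Let $\cF$ be one of the three families. Suppose that, uniformly in $\ell$,
\begin{align}
\max_{\sigma\in\cF_n}H_\sigma(\ell)=\Phi_n(\ell+\kappa\log n)+o\Big(\frac{\log n}{\sqrt n}\Big). \label{eq:kappa}
\end{align}
Then $\cF$ has third-order coefficient $\frac12-\kappa$.
\end{corollary}

\begin{proof}
Fix $\eta>0$ and let $\ell_\pm=nI+\sqrt{nV}\Phi^{-1}(\eps)-(\kappa\mp\eta)\log n$. At $\ell_+$ the maximum in~\eqref{eq:kappa} is at least $\eps+n^{-1/2}$, so~\eqref{eq:converse} gives $\beta_n\ge e^{-\ell_+}n^{-1/2}$. At $\ell_-$ it is at most $\eps-cn^{-1/2}\log n$. For each $\sigma\in\cF_n$, Proposition~\ref{pr:transfer} then provides a test with error of the first kind at most $\eps$ and $\tr[\sigma T]\le e^{-\ell_-}n^{-1/2+o(1)}$. By the minimax theorem, one test achieves this for all $\sigma\in\cF_n$. Let $\eta\to0$.
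\end{proof}

Upper bounds on the harmonic error thus prove achievability, and lower bounds prove optimality.

\section{Sequential Devices}
\label{sc:seq}

\begin{theorem}\label{th:seq}
Let $\tau_A$ and $\rho_B$ be invertible and $V>0$. Then $\Seq$ has third-order coefficient $\frac12(1-U/V)$.
\end{theorem}

We follow a smoothed harmonic error round by round, as in Lindeberg's proof of the central limit theorem. We first state the optimal gain in one round and deduce the theorem. We then prove the two halves of that statement.

\subsection{The Gain in One Round}

Fix $\ell$. For $0\le t\le n$ put
\begin{align}
m=n-t+\lceil(\log n)^{3/2}\rceil,\quad z=\frac{y-\ell+(n-t)I}{\sqrt{mV}},\quad \nu_t(y)=\frac{e^{-z^2/2}}{\sqrt{2\pi mV}},\quad b_t(y)=\frac{e^{-|z|}}{\sqrt m}.
\end{align}
A \emph{weight of order $k$} is a function $m^{-k/2}p(z)\nu_t(y)$, where $p$ is a polynomial with bounded degree and coefficients. Such a weight is $O(m^{-k/2}b_t)$, and its derivative has order $k+1$. Taylor remainders obey the corresponding bounds, because $b_t(y+h)\le e^{|h|/\sqrt{mV}}b_t(y)$.

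For $\sigma\ge0$ on $(AB)^t$, define
\begin{align}
\Theta_t(\sigma)=\int\nu_t(y)H_\sigma(y)\,\dd y .
\end{align}
If $\sigma>0$, this equals $\Exp f_t(\tS_\sigma)$ with $f_t(x)=\int_x^\infty\nu_t$. An \emph{extension} of $\sigma$ is an operator $\sigma^+\ge0$ on $(AB)^tB$ whose partial trace over the last system is $\sigma$. Let $\mu_3$ be the third central moment of $S_\zeta$, and set
\begin{align}
h_t=\frac U2\frac{(\nu_t')^2}{\nu_t}-\frac{\mu_3}6\nu_t'',\qquad\text{so that}\qquad\int h_t(y)\,\dd y=\frac U{2mV}. \label{eq:source}
\end{align}

\begin{proposition}\label{pr:step}
Let $t<n$ and $\zeta_t/n\le\sigma\le2$. Uniformly in $t$, $\ell$ and $\sigma$,
\begin{align}
\max_{\sigma^+}\Theta_{t+1}(\sigma^+\otimes\tau)=\Theta_t(\sigma)+\Exp h_t(\tS_\sigma)+O\Big(\Big(\frac1{m^{3/2}}+\frac{\log^2n}{m^2}\Big)\Exp b_t(\tS_\sigma)+\frac1{n^3}\Big), \label{eq:step}
\end{align}
where the maximum runs over the extensions of $\sigma$.
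\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:seq}]
Call a sequence $\sigma_0,\dots,\sigma_n$ admissible if $\sigma_t\ge\zeta_t/n$ and $\sigma_t\in a_t\Seq_t$ for some $a_t\in[1,2]$. We first sum the increments in~\eqref{eq:step} along such a sequence.

The rounds $t<n/2$ contribute $O(n^{-1/2})$ in total, since $|h_t|=O(n^{-3/2})$ and $b_t=O(n^{-1/2})$ there. For $t\ge n/2$, monotonicity,~\eqref{eq:BE} and Lemma~\ref{lm:crude} give
\begin{align}
\sup_y|H_{\sigma_t}(y)-\Phi_t(y)|=O(n^{-1/2}\log n). \label{eq:local}
\end{align}
The total variations of $h_t$ and $b_t$ are $O(m^{-3/2})$ and $O(m^{-1/2})$. Also $|\Phi_t''|=O(1/n)$ and $\Phi_t'(\ell-(n-t)I)=\Phi_n'(\ell)+O(mn^{-3/2})$. Integration by parts therefore yields
\begin{align}
\Exp h_t(\tS_{\sigma_t})=\frac{U\,\Phi_n'(\ell)}{2mV}+O\Big(\frac1{n\sqrt m}+\frac{\log n}{m^{3/2}\sqrt n}\Big),\qquad \Exp b_t(\tS_{\sigma_t})=O\Big(\frac{(\log n)^{1/4}}{\sqrt n}\Big).
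\end{align}
We have $\sum_tm^{-1}=\log n+O(\log\log n)$ and $\Theta_0(\sigma_0)=\Phi_n(\ell)+O(n^{-1/2})$. Hence $\Theta_0(\sigma_0)$ plus the sum of all increments, including their error terms, equals
\begin{align}
\Phi_n\Big(\ell+\frac U{2V}\log n\Big)+O\Big(\frac{(\log n)^{3/4}}{\sqrt n}\Big). \label{eq:total}
\end{align}

For $\sigma\in\Seq_n$, the marginals of $\sigma+\zeta_n$ on the first $t$ rounds form an admissible sequence, and each arises from an extension of the previous one. So~\eqref{eq:total} is an upper bound on $\Theta_n(\sigma+\zeta_n)$. Conversely, let $\sigma_0=1$ and $\sigma_{t+1}=\sigma_t^+\otimes\tau+\zeta_{t+1}/n$, with $\sigma_t^+$ optimal in~\eqref{eq:step}. This sequence is admissible with $a_t=1+t/n$. By monotonicity,~\eqref{eq:total} is a lower bound on $\Theta_n(\sigma_n)$, and $\sigma_n/2\in\Seq_n$.

It remains to remove the smoothing. Move the center of $\nu_n$ from $\ell$ to $\ell+(\log n)^{4/5}$. For the last member $\sigma_n$ of any admissible sequence, monotonicity in $y$ and~\eqref{eq:local} give
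\begin{align}
H_{\sigma_n}(\ell)-\Theta_n(\sigma_n)\le\frac C{\sqrt n}\int_{-\infty}^\ell(\log n+\ell-y)\,\nu_n(y)\,\dd y=O(n^{-1/2}),
\end{align}
because $\nu_n$ has standard deviation $O((\log n)^{3/4})$. Moving the center to $\ell-(\log n)^{4/5}$ gives the opposite inequality. These shifts change~\eqref{eq:total} by $o(n^{-1/2}\log n)$. Thus~\eqref{eq:kappa} holds with $\kappa=U/(2V)$.
\end{proof}

Both halves of Proposition~\ref{pr:step} use one scalar expansion. Fix $u_0>0$ such that $\rho_B+u\delta>0$ for $|u|\le u_0$, and let $\xi_u=S_{\tau\otimes(\rho_B+u\delta)}$. Write $Z=\frac{\dd}{\dd u}\log(\rho_B+u\delta)|_{u=0}$. Then $\re\tr[\rho(\log\rho-\log\zeta-I)Z]=\tr[\delta Z]=U$. The first three moments of $\xi_u-I$ are therefore
\begin{align}
\tfrac12Uu^2+O(|u|^3),\qquad V-2Uu+O(u^2),\qquad \mu_3+O(|u|).
\end{align}
Moreover $f_t(x)=\Exp f_{t+1}(x+\xi)$ for a Gaussian $\xi$ with mean $I$ and variance $V$. Comparing Taylor expansions around $x+I$ gives
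\begin{align}
\Exp f_{t+1}(x+\xi_u)-f_t(x)=U\Big(u\nu_t'-\frac{u^2}2\nu_t\Big)-\frac{\mu_3}6\nu_t''+O\big((|u|+m^{-1/2})^3m^{-1/2}e^{-z^2/4}+m^{-3/2}b_t\big), \label{eq:taylor}
\end{align}
where the right side is evaluated at $y=x$.

\subsection{Proof of Achievability}

Here we prove the upper bound in~\eqref{eq:step}. The device may entangle its next output with the past, so we cannot condition on a history. Instead, we construct a trial operator whose cost is almost the same for every extension.

\begin{proof}[Proof of the upper bound in Proposition~\ref{pr:step}]
Write $X(y)=X_\sigma(y)\otimes1_B$, $\nu=\nu_{t+1}$ and $\theta=\nu'/\nu$. In this proof, weights are formed with $\nu$. Call a term \emph{negligible} if it is $O(m^{-3/2}\Exp b_t(\tS_\sigma))$.

Let $\mathscr D$ be the algebra of operations on functions of $y$ generated by the derivative $\partial$, the translations, and left multiplication by matrices on the new system $B$. An element $D$ is determined by its symbol $\widehat D$, defined by $De^{xy}=\widehat D(x)e^{xy}$. Its formal adjoint $D^*$ for the measure $e^y\dd y$ has symbol $\widehat D(-1-\bar x)^\dagger$. Define $J$ and $D_1$ by
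\begin{align}
\widehat J(x)=\rho_B^x,\qquad \widehat D_1(x)=\rho_B^{-x}\,\frac{\dd}{\dd u}(\rho_B+u\delta)^x\Big|_{u=0}.
\end{align}
Both belong to $\mathscr D$, since the entries of their symbols are exponential polynomials. Note that $\widehat D_1(0)=0$. Differentiating $(\rho_B+u\delta)^{-1-x}(\rho_B+u\delta)(\rho_B+u\delta)^x=1$ at $u=0$ gives
\begin{align}
D_1+D_1^*+J^*M_1J-\log\rho_B=I\cdot1_B . \label{eq:cancel}
\end{align}

\emph{Step 1: the trial operator.} Using~\eqref{eq:pieces}, set
\begin{align}
W=X+\theta D_1X+\sum_{r\ge2}\frac{w_r}\nu D_rX,\qquad \widetilde X(y)=\sum_{a,b}P^aQ^b\,(JW)(y-o_{ab}).
\end{align}
The first sum is finite. Its weights $w_r$ of order two, and its elements $D_r\in\mathscr D$ with $\widehat D_r(0)=0$, are chosen in Step~2. For $W=X$, the operator $\widetilde X(y)$ would be exactly $X_{\sigma\otimes\zeta}(y)$.

Let $\eta=\sigma^+-\sigma\otimes\rho_B$ and $M(y)=\sum_{a,b}\nu(y+o_{ab})\rho^{ab}$. The cost $\cL$ is affine in the alternative, so~\eqref{eq:square} gives
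\begin{align}
\Theta_{t+1}(\sigma^+\otimes\tau)\le\int\nu(y)\,\cL_{\sigma^+\otimes\tau}(\widetilde X(y);y)\,\dd y=\Theta_{t+1}(\sigma\otimes\zeta)+\mathcal Q+\mathcal R, \label{eq:QR}
\end{align}
where
\begin{align}
\mathcal Q&=\int e^y\tr\big[\eta\,(JW)^\dagger M\,(JW)\big]\,\dd y,\\
\mathcal R&=\Exp\int\tr\big[\Delta_S(y)^\dagger M(y)\Delta_S(y)\,(1+e^{y-S}\rho_B)\big]\,\dd y .
\end{align}
Here $S=S_\sigma$, and $\Delta_S$ is the matrix function on $B$ obtained from $J(W-X)$ by replacing $X(y)$ with the scalar $\chi(S-y)$. To obtain these formulas, note that terms with different $(a,b)$ are orthogonal in each norm, and substitute $y\to y+o_{ab}$. In $\mathcal R$, the blocks $P_iQ_j$ of the past are orthogonal as well.

\emph{Step 2: $\mathcal Q$ can be made negligible.} Every derivative of $\chi$, and every fixed translate of one, is bounded by a multiple of $\chi$. By~\eqref{eq:density}, each fixed $D\in\mathscr D$ therefore satisfies
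\begin{align}
e^y\tr\big[\sigma^+(DX)^\dagger(DX)\big]\le CH_\sigma'(y)
\end{align}
for all extensions, including $\sigma\otimes\rho_B$. By Cauchy--Schwarz, $\int we^y\tr[\eta(DX)^\dagger D'X]\,\dd y$ is negligible whenever $|w|=O(m^{-3/2}b_t)$. This covers all weights of order at least three.

Write $[w,D]=\re\int we^y\tr[\eta X^\dagger DX]\,\dd y$. Since the partial trace of $\eta$ over the new system vanishes, $[w,1]=0$ for every weight. If $w$ has order $k$, then changes of variable, integration by parts and Taylor expansion of $w$ give
\begin{align}
\re\int we^y\tr[\eta(DX)^\dagger D'X]\,\dd y=[w,D^*D']+\sum_i[\widetilde w_i,\widetilde D_i]+\text{negligible}. \label{eq:move}
\end{align}
The sum is finite, the $\widetilde w_i$ have order at least $k+1$, and the $\widetilde D_i$ depend only on $D$ and $D'$.

First take $W=X+\theta D_1X$, and expand $M=\nu\rho_B+\nu'M_1+\cdots$. The contribution of $X$ and $\nu\rho_B$ to $\mathcal Q$ is exactly
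\begin{align}
\int e^y\tr\big[\eta X^\dagger\nu(y-\log\rho_B)X\big]\,\dd y=[\nu,1]-[\nu',\log\rho_B]+\cdots .
\end{align}
The remaining terms of order one are $[\nu',J^*M_1J]$ and $[\nu',D_1+D_1^*]$, where we use $J^*\rho_BJ=1$. By~\eqref{eq:cancel}, all terms of order zero and one sum to $[\nu,1]+I[\nu',1]=0$. Hence $\mathcal Q=\sum_{r\ge2}[w_r,N_r]$ up to negligible terms, for finitely many weights $w_r$ of order two and fixed $N_r\in\mathscr D$.

We use these $w_r$ in $W$. Write $\widehat N_r(0)=K_r+iK_r'$ with Hermitian $K_r,K_r'$, and choose
\begin{align}
D_r=\tfrac12\big(K_r(1+2\partial)+iK_r'-N_r\big).
\end{align}
Then $\widehat D_r(0)=0$. Since $(1+2\partial)^*=-(1+2\partial)$, we also have $D_r+D_r^*=-\frac12(N_r+N_r^*)$. Up to negligible terms, the new summands of $W$ add $\sum_r[w_r,D_r+D_r^*]$ to $\mathcal Q$, and $[w_r,N_r^*]=[w_r,N_r]$ by~\eqref{eq:move}. So $\mathcal Q$ is now negligible.

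\emph{Step 3: evaluation of $\mathcal R$.} If $\widehat D(0)=0$, then $D$ annihilates constants, and hence maps $\chi(S-y)$ to a function that is $O(e^{-|y-S|})$. The integrand of $\mathcal R$ is therefore a sum of translated weights of order at least two, multiplied by functions that are $O(e^{-|y-S|})$. At negligible cost, we keep the leading term and evaluate its weight at $y=S$.

With $v=e^{y-S}$, the operation $JD_1$ maps $\chi(S-y)$ to
\begin{align}
\frac{\dd}{\dd u}\big(1+v(\rho_B+u\delta)\big)^{-1}\Big|_{u=0}=-v(1+v\rho_B)^{-1}\delta\,(1+v\rho_B)^{-1}.
\end{align}
The leading term of $\mathcal R$ is thus $\Exp[\nu'(S)^2/\nu(S)]$ times
\begin{align}
\sum_{k,l}|\delta_{kl}|^2\int_0^\infty\frac{r_kv\,\dd v}{(1+vr_k)^2(1+vr_l)}=-\frac12\sum_{k,l}|\delta_{kl}|^2\int_0^\infty v\,\frac{\dd}{\dd v}\frac1{(1+vr_k)(1+vr_l)}\,\dd v=\frac U2 .
\end{align}
Here we symmetrized in $k,l$ and integrated by parts. Replacing $\nu$ by $\nu_t$ and $S$ by $\tS_\sigma$ has a negligible effect. Finally,~\eqref{eq:taylor} with $u=0$ gives $\Theta_{t+1}(\sigma\otimes\zeta)=\Theta_t(\sigma)-\frac{\mu_3}6\Exp\nu_t''(\tS_\sigma)$ up to negligible terms. Inserting these results in~\eqref{eq:QR} proves the bound.
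\end{proof}

\subsection{Proof of Optimality}

A device that measures its memory and uses classical feedback attains the same gain.

\begin{proof}[Proof of the lower bound in Proposition~\ref{pr:step}]
Round the eigenvalues of $\sigma$ down to integer powers of $\exp(n^{-3})$. The result $\sigma'\le\sigma$ has $O(n^4)$ distinct eigenvalues, and $S_{\sigma'}$ and $S_\sigma$ can be coupled within $n^{-3}$. Apply Lemma~\ref{lm:estimate} to $\sigma'=\sum_jq_jQ_j$ and $\omega=\cP_{\sigma'}(\rho_t)$. It gives an estimate $\hS_j$ that depends only on $j$ and is within $C\log n$ of $\tS_{\sigma'}$, except with probability $O(n^{-3})$.

Let $\theta=\nu_t'/\nu_t$, and let $u_j$ be the point of $[-u_0,u_0]$ closest to $\theta(\hS_j)$. For indices $j$ of probability zero, take $u_j=0$. Consider the extension
\begin{align}
\sigma^+=\sum_jq_jQ_j\otimes(\rho_B+u_j\delta)+(\sigma-\sigma')\otimes\rho_B .
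\end{align}
Dropping the last term can only decrease $\Theta_{t+1}$. For the remaining operator, tensored with $\tau$, the log-likelihood variable is $S_{\sigma'}+\xi$, where $\xi$ has the law of $\xi_{u_j}$ conditionally on $(i,j)$. We may therefore apply~\eqref{eq:taylor} with $x=\tS_{\sigma'}$ and $u=u_j$.

Assume that the estimate is accurate. If $|\theta(x)|\le u_0/2$, then $|u-\theta(x)|=O(m^{-1}\log n)$. The main terms of~\eqref{eq:taylor} equal $h_t-\frac U2(u-\theta)^2\nu_t$, so its right side is $h_t+O((m^{-3/2}+m^{-2}\log^2n)b_t)$. If $|\theta(x)|>u_0/2$, then $|z|\ge c\sqrt m$, and both $h_t$ and the right side of~\eqref{eq:taylor} are $O(m^{-3/2}b_t)$. Take expectations. The inaccurate estimates, and the replacement of $\sigma'$ by $\sigma$, contribute $O(n^{-3})$.
\end{proof}

\section{Decoupled Devices}
\label{sc:dec}

To attribute the loss in Theorem~\ref{th:seq} to memory, we also need the coefficient of the original problem.

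\begin{theorem}\label{th:dec}
Let $\tau_A$ and $\rho_B$ be invertible and $U<V$. Then $\Dec$ has third-order coefficient $\frac12$.
\end{theorem}

\begin{proof}
We show~\eqref{eq:kappa} with $\kappa=0$. The lower bound is~\eqref{eq:BE}. For the upper bound, let $\sigma\in\Dec_n$ and write $\sigma'=\sigma+\zeta_n=\tau^{\otimes n}\otimes\sigma'_{B^n}$. The function $h=H_{\sigma'}-H_{\zeta_n}$ is nonnegative, and
\begin{align}
\int h(y)\,\dd y=nI-D(\rho_n\|\sigma')=-D(\rho_B^{\otimes n}\|\sigma'_{B^n})\le\log2 .
\end{align}
By Lemma~\ref{lm:UV}, for $|s|\le s_0$,
\begin{align}
|\Exp e^{isS_{\sigma'}}|=\big|\tr[\rho_n^{1+is}(\sigma')^{-is}]\big|\le\|\tr_A[\tau^{-is}\rho^{1+is}]\|_1^n\le e^{-cns^2},
\end{align}
and the same holds for $\zeta_n$. On this interval, the Fourier transform of $h$ is therefore bounded by $\min\{1,2e^{-cns^2}/|s|\}$. Fourier inversion gives $k*h=O(\sqrt{(\log n)/n})$ for the Fej\'er kernel $k$.

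Since $H_{\sigma'}$ is nondecreasing,~\eqref{eq:BE} gives $h(\ell+x)\ge h(\ell)-Cn^{-1/2}$ for $x\in[0,1]$. Hence $h(\ell)\le C(k*h)(\ell)+Cn^{-1/2}$. We conclude that $H_\sigma(\ell)\le\Phi_n(\ell)+O(\sqrt{(\log n)/n})$.
\end{proof}

\section{Devices without a Fixed Causal Order}
\label{sc:proc}

\begin{theorem}\label{th:proc}
Let $\tau_A$ and $\rho_B$ be invertible and $U>0$. Then $\Proc$ has third-order coefficient $0$.
\end{theorem}

We must show~\eqref{eq:kappa} with $\kappa=\frac12$. Achievability is Lemma~\ref{lm:crude}. For optimality, we let every round steer as if it were the last one.

\subsection{Symmetric Observables}

A \emph{U-statistic} is the average of a fixed Hermitian kernel over all its placements on distinct sites. A subscript $-j$ means that an operator is formed from the sites other than $j$. Counting overlapping placements shows that U-statistics $N,N'$ satisfy $\|N-N_{-j}\|=O(1/n)$ and $\|[N,N']\|=O(1/n)$. It also shows that the central moment of order $2r$ in the state $\rho_n$ is $O(n^{-r})$, for fixed $r$.

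We call an operator \emph{stationary} if it commutes with the appropriate tensor power of $\zeta$. Stationary permutation invariant operators commute with $\hS_n$.

Jucys' factorization~\cite{Juc74} of the sum in~\eqref{eq:universal} gives
\begin{align}
\omega_n=\omega_{-j}R_j,\qquad R_j=\frac{d+\sum_{i\ne j}(i\,j)}{d^2+n-1},
\end{align}
where $(i\,j)$ swaps two sites. The operator $R_j$ commutes with $\omega_n$, $\omega_{-j}$ and $\zeta_n$. Its spectrum lies in $[1/(d^2+n-1),1]$. We write $\zeta_{(j)}$ for $\zeta$ acting on site $j$. The next lemma is proved in Appendix~\ref{app:kernel}.

\begin{lemma}\label{lm:kernel}
Let $U>0$. There exist $c_0>0$, an integer $r$, and a stationary Hermitian kernel $\mathsf Z$ on $(AB)^rB$ with the following properties. First, $\tr_B[\rho_B\mathsf Z]=0$ on the last system. Second, let $Z_j$ be the average of the placements of $\mathsf Z$ whose last system is $B_j$, and let
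\begin{align}
\mathcal C=\frac1n\sum_j\re\big[Z_j(\log R_j-\log\zeta_{(j)})\big].
\end{align}
Then there is a U-statistic $N$ with a fixed stationary kernel such that, for large $n$, $\|\mathcal C-N\|\le c_0$ and $\tr[\rho_nN]\ge4c_0$.
\end{lemma}

\subsection{Proof of Optimality}

\begin{proof}[Proof of Optimality in Theorem~\ref{th:proc}]
Fix $\eta\in(0,\frac14)$. The operator $\bar Z=\frac1n\sum_jZ_j$ is a U-statistic with mean zero in $\rho_n$. Take smooth, compactly supported functions $\phi_1,\phi_2$ with values in $[0,1]$. Let $\phi_1$ be supported in $(3c_0,\infty)$ and equal to $1$ near $\tr[\rho_nN]$. Let $\phi_2$ be supported in $[-1,1]$ and equal to $1$ near $0$. Put
\begin{align}
\phi=\phi_1(N)\,\phi_2(n^{1/2-\eta}\bar Z).
\end{align}
By Fourier expansion, $\phi_1$ and $\phi_2$ are operator Lipschitz and obey the corresponding commutator bounds. The properties of U-statistics then give
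\begin{align}
\|\phi-\phi_{-j}\|=O(n^{-1/2}),\qquad \|\bar Z\phi\|=O(n^{-1/2+\eta}),\qquad \tr[\rho_n(1-\phi^\dagger\phi)]=O(1/n).
\end{align}
Lemma~\ref{lm:kernel} gives $\phi^\dagger\mathcal C\phi\ge2c_0\phi^\dagger\phi$.

Let $f(x)=\tanh((x-\ell)/\log^3n)$ and $\mathcal G_0=\frac1n\sum_j\re[Z_jf(\hS_{-j})]$. If $\zeta_{(j)}=\sum_bq_bQ_b$ is a spectral decomposition, then
\begin{align}
f(\hS_{-j})=\sum_bQ_b\,f(\hS_n-\log R_j+\log q_b).
\end{align}
The shifts of the argument are $O(\log n)$ and commute with $\hS_n$, and $|f''|\le2f'/\log^3n$. The operators $\mathcal G_0$, $\bar Z$ and $\mathcal C$ commute with $\hS_n$ as well. Expanding on each eigenspace of $\hS_n$ thus gives
\begin{align}
\mathcal G_0=f(\hS_n)\bar Z-f'(\hS_n)\big(\mathcal C+o(1)\big),
\end{align}
where $o(1)$ is small in norm and commutes with $\hS_n$. Since $\phi$ also commutes with $\hS_n$, there is a constant $C_1$ such that
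\begin{align}
\mathcal G:=\frac1n\sum_j\phi_{-j}^\dagger\re[Z_jf(\hS_{-j})]\,\phi_{-j}\le C_1n^{-1/2+\eta}-c_0f'(\hS_n)\,\phi^\dagger\phi .
\end{align}
Define
\begin{align}
\sigma=\zeta_n\Big(1-\frac{n^{1/2-\eta}}{2C_1}\mathcal G\Big)\ge\zeta_nG,\qquad G=\frac12+cn^{1/2-\eta}f'(\hS_n)\,\phi^\dagger\phi .
\end{align}
The $j$-th summand of $\zeta_n\mathcal G$ is the tensor product of $\tau_{A_j}$ with an operator whose partial trace over $B_j$ vanishes. It therefore has zero pairing with every product $E_1\otimes\dots\otimes E_n$ in the definition of $\Proc_n$. Hence $\sigma\in\Proc_n$.

In a joint eigenbasis of $\zeta_n$, $\omega_n$ and $\phi^\dagger\phi$, we have $S_{\zeta_nG}=S_{\zeta_n}-\log G$. Except with probability $O(1/n)$, we have $\phi^\dagger\phi\ge\frac12$ and, by Lemma~\ref{lm:estimate}, $|\hS_n-S_{\zeta_n}|\le C\log n$. On this event, $|S_{\zeta_n}-\ell|\le\log^2n$ implies $\log G\ge(\frac12-2\eta)\log n$. Outside that window we use $G\ge\frac12$ and the exponential tails of $\chi$. Altogether,
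\begin{align}
H_\sigma(\ell)\ge\Exp\chi(\ell-S_{\zeta_n}+\log G)\ge H_{\zeta_n}\big(\ell+(\tfrac12-2\eta)\log n\big)-O(1/n),
\end{align}
uniformly in $\ell$. Since $\eta$ was arbitrary,~\eqref{eq:kappa} holds with $\kappa=\frac12$.
\end{proof}

The set $\Proc_n$ includes devices that run the rounds in a secret random order. We have not determined whether these already force the coefficient $0$, so the theorem does not assert that indefinite causal order is necessary.

\appendix

\section{Proof of Proposition~\ref{pr:transfer}}
\label{app:transfer}

We split the space into regions above, near and below the threshold, and use the harmonic minimizer only near the threshold.

\subsection{Three Regions}

The projector $\Lambda=\{\cP_{\zeta_n}(\rho_n)\ge n^{-4}\omega_n\}$ commutes with $\hS_n$ and satisfies $\tr[\rho_n(1-\Lambda)]\le n^{-4}$. Let $w=C_0\log n$, with $C_0$ so large that $e^{-w}\max\{n^4,2g_n\}\le n^{-4}(n+1)^{-2d}$. Define
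\begin{align}
\Pi_+=\Lambda\{\hS_n>\ell+w\},\qquad \Pi_-=\{\hS_n<\ell-w\},\qquad \Pi_0=1-\Pi_+-\Pi_- .
\end{align}
Put $\Omega=\rho_n^{1/2}$ and $\Omega_a=\Omega\Pi_a$. Lemma~\ref{lm:estimate} and the Berry--Esseen theorem give
\begin{align}
\|\Omega_0\|_2^2=O(n^{-1/2}\log n). \label{eq:slab}
\end{align}
We have $\Pi_+\le n^4e^{-\ell-w}\cP_{\zeta_n}(\rho_n)\zeta_n^{-1}$, and $\cP_{\zeta_n}(\rho_n)\zeta_n^{-1}$ is the long-time average of $E_s^{\otimes n}$. Since $\bar\sigma\in\Proc_n$,
\begin{align}
e^\ell\tr[\bar\sigma\Pi_+]\le n^{-4}(n+1)^{-2d}. \label{eq:far}
\end{align}

On Hilbert--Schmidt space, let $\mathsf L$ be left multiplication by $\rho_n$ and $\mathsf R$ right multiplication by $e^\ell\bar\sigma$. The map $\cX=\mathsf L(\mathsf L+\mathsf R)^{-1}$ satisfies $0\le\cX\le1$ and $H_{\bar\sigma}(\ell)=\langle\Omega,(1-\cX)\Omega\rangle$. From $(1-\cX)\mathsf L\le\mathsf R$ and~\eqref{eq:far} we get $\|(1-\cX)\Omega_+\|_2\le n^{-2}$.

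Let $F$ be permutation invariant, with $F=F\Pi_-$ and $\|F\|_2\le1$. Using $\cX\le\mathsf L\mathsf R^{-1}$, $\rho_n\le g_n\omega_n$ and $\bar\sigma\ge\zeta_n/2$, we find
\begin{align}
\|\cX F\|_2^2\le\langle F,\cX F\rangle\le2g_ne^{-\ell}\tr[F^\dagger Fe^{\hS_n}]\le n^{-4}. \label{eq:low}
\end{align}
Taking $F=\Omega_-$, we conclude that
\begin{align}
H_{\bar\sigma}(\ell)=\|\Omega_-\|_2^2+\langle\Omega_0,(1-\cX)\Omega_0\rangle+O(n^{-2}). \label{eq:Hsplit}
\end{align}

\subsection{A Contraction}

Let $K=\log^4n$ and, with inverses taken on supports, define
\begin{align}
\Gamma=\frac{\Omega_0\Omega_0^\dagger}{\log n},\qquad R=\Omega_+\Omega_+^\dagger+\Gamma,\qquad G=R^{1/2}(R+\rho_n/K)^{-1/2}.
\end{align}
This choice of $G$ follows Datta and Renner~\cite{DR09}. It is a permutation invariant contraction with $G\rho_nG^\dagger\le KR$. The operator $N=1-\re G$ satisfies $0\le N\le2$ and $(1-G)^\dagger(1-G)\le2N$. Operator monotonicity of the square root gives $\tr[NR]\le\tr[N(R+\rho_n/K)]\le1/K$. We claim that
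\begin{align}
\|(1-G)\Omega_0\|_2^2=O\Big(\frac1{\sqrt n\log n}\Big). \label{eq:G}
\end{align}

If $\rho$ commutes with $\zeta$, then $G\Omega_0=(1+K^{-1}\log n)^{-1/2}\Omega_0$, and~\eqref{eq:G} follows from~\eqref{eq:slab}.

Otherwise, consider the positive measure $\mu(\dd x)=\tr[N\Omega\{\hS_n\in\dd x\}\Omega]$, of mass at most $2$. As $\omega_n$ commutes with $\rho_n$, Lemma~\ref{lm:decay} bounds its Fourier transform by $2e^{-cns^2}$ for $|s|\le s_0$. Hence $|(k*\mu)'|=O(1/n)$ for the Fej\'er kernel $k$. Moreover $\mu((\ell+w,\infty))\le1/K+2n^{-4}$. Let $a=\sqrt{n/K}$. For $|x-\ell|\le2w$, the tail bound on $k$ gives
\begin{align}
(k*\mu)(x)\le\frac1a\int_{\ell+a}^{\ell+2a}(k*\mu)(y)\,\dd y+\frac{Ca}n\le\frac1a\Big(\frac2K+\frac Ca\Big)+\frac{Ca}n=O\Big(\frac1{\sqrt{nK}}\Big).
\end{align}
Integrating over these $x$ shows that $\mu([\ell-w,\ell+w])=O(w/\sqrt{nK})$. Since $\tr[N\Omega_0\Omega_0^\dagger]\le\mu([\ell-w,\ell+w])+2n^{-4}$, this proves~\eqref{eq:G}.

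\subsection{The Test}

Define
\begin{align}
Y=\Omega_++(G\,\cX\Omega_0)(1-\Pi_+),\qquad \Sigma=YY^\dagger+\Gamma,\qquad T=Y^\dagger\Sigma^{-1}Y .
\end{align}
Then $0\le T\le1$. Expanding $\|\Sigma^{-1/2}Y\Omega-\Sigma^{1/2}\|_2^2\ge0$ gives $\tr[\rho_n(1-T)]\le\|\Omega-Y\|_2^2+\tr\Gamma$, and $\tr\Gamma=O(n^{-1/2})$. Next,
\begin{align}
\|\Omega-Y\|_2^2&\le\|\Omega_-+\Omega_0-G\,\cX\Omega_0\|_2^2\nonumber\\
&\le\|\Omega_-\|_2^2+\big(\|(1-G)\Omega_0\|_2+\|(1-\cX)\Omega_0\|_2\big)^2+O(n^{-2}),
\end{align}
where~\eqref{eq:low} with $F=G^\dagger\Omega_-$ bounds the cross term. By~\eqref{eq:slab}, \eqref{eq:Hsplit} and~\eqref{eq:G}, this is at most $H_{\bar\sigma}(\ell)+O(n^{-1/2})$. This proves the first inequality.

For the second, write $\cX\Omega_0=\Omega D$ with $D=\cX\Pi_0$. The operator $D$ is a sum of contractions, one for each eigenvalue of $\rho_n$, so $\|D\|\le(n+1)^d$. Also
\begin{align}
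e^\ell\|D\bar\sigma^{1/2}\|_2^2=\langle\Omega_0,\cX(1-\cX)\Omega_0\rangle=O(n^{-1/2}\log n).
\end{align}
Since $\Sigma\ge Y\Pi_+Y^\dagger+\Gamma=R$, we have $\|\Sigma^{-1/2}\Omega_+\|\le1$ and $\|\Sigma^{-1/2}G\Omega\|\le\sqrt K$. Therefore
\begin{align}
\sqrt{\tr[\bar\sigma T]}=\|\Sigma^{-1/2}Y\bar\sigma^{1/2}\|_2\le\big(1+\sqrt K\|D\|\big)\|\Pi_+\bar\sigma^{1/2}\|_2+\sqrt K\,\|D\bar\sigma^{1/2}\|_2 .
\end{align}
Together with~\eqref{eq:far} and $\sigma\le2\bar\sigma$, this gives $\tr[\sigma T]\le Ce^{-\ell}n^{-1/2}\log^5n$. \qed

\section{Proof of Lemma~\ref{lm:kernel}}
\label{app:kernel}

Since $U>0$, we have $\delta\ne0$. The operator $Z=\delta-\tr[\rho_B\delta]1_B$ satisfies $\tr[\rho_BZ]=0$ and $\tr[\delta Z]>0$. Let $\mathsf Z=\cP_{\zeta_{r+1}}(\rho^{\otimes r}\otimes1_A\otimes Z)$. The pinching is the Haar average over the closure $\mathbb T$ of the group $\{\zeta^{is}\}$. Its elements are products of unitaries on $A$ and $B$ that commute with $\tau$ and $\rho_B$. So $\mathsf Z$ acts trivially on the last copy of $A$, and $\tr_B[\rho_B\mathsf Z]=0$.

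With $\rho_v=v^\dagger\rho v$, define
\begin{align}
c_r=\re\tr\big[\rho_{r+1}\mathsf Z(\log\rho-\log\zeta)_{(r+1)}\big]=\int_{\mathbb T}(\tr[\rho\rho_v])^r\re\tr\big[\rho_vZ(\log\rho_v-\log\zeta)\big]\,\dd v . \label{eq:cr}
\end{align}
The overlap $\tr[\rho\rho_v]$ is maximal exactly when $\rho_v=\rho$. The second factor of the integrand is continuous, and it equals $\tr[\delta Z]>0$ at those points. Hence $c_r>0$ for large $r$. Fix such an $r$ and put $c_0=c_r/5$.

We now replace $\log R_j$ by a polynomial. On the irreducible representation of the symmetric group with Young diagram $\lambda$, let $l_i=\lambda_i+d-i$. The eigenvalues of $R_j$ are the numbers $l_i/(d^2+n-1)$ for the rows $i$ from which a box can be removed. The multiplicity is the dimension of the representation with that box removed~\cite{Juc74,OV96}. By Frobenius' dimension formula, the relative multiplicity is
\begin{align}
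\frac{l_i}n\prod_{i'\ne i}\frac{l_i-1-l_{i'}}{l_i-l_{i'}}\le2^{d-1}\frac{l_i}n .
\end{align}
Given $a>0$, choose a real polynomial $p$ with $x(\log x-p(x))^2\le a^2$ on $(0,1]$. Every permutation invariant state is maximally mixed on the irreducible factors. The expectation of $(\log R_j-p(R_j))^2$ in such a state is therefore at most $Ca^2$.

The norm of a permutation invariant Hermitian operator is attained on a permutation invariant state. By Cauchy--Schwarz, replacing each $\log R_j$ by $p(R_j)$ thus changes $\mathcal C$ by at most $Ca$ in norm. Expand $p(R_j)$ in products of transpositions, and discard the terms in which a site other than $j$ occurs twice, counting the sites used by $\mathsf Z$. Up to a norm error that vanishes as $n\to\infty$, the result is a U-statistic $N$ with a fixed stationary kernel.

Tracing $(i_1\,j)\cdots(i_s\,j)$ against copies of $\rho$ on distinct sites $i_1,\dots,i_s$ leaves $\rho^s$ on site $j$. So $\tr[\rho_nN]$ is the first expression in~\eqref{eq:cr} with $p(\rho)$ in place of $\log\rho$, and it differs from $c_r$ by at most $Ca$. Choosing $a$ small enough proves both claims. \qed

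\begin{thebibliography}{99}\small
\bibitem{HT16} M.~Hayashi and M.~Tomamichel, Correlation detection and an operational interpretation of the R\'enyi mutual information, J.~Math.\ Phys.\ \textbf{57}, 102201 (2016).
\bibitem{BCHKP02} J.~Barrett, D.~Collins, L.~Hardy, A.~Kent and S.~Popescu, Quantum nonlocality, Bell inequalities, and the memory loophole, Phys.\ Rev.~A \textbf{66}, 042111 (2002).
\bibitem{OCB12} O.~Oreshkov, F.~Costa and \v{C}.~Brukner, Quantum correlations with no causal order, Nat.\ Commun.\ \textbf{3}, 1092 (2012).
\bibitem{Li14} K.~Li, Second-order asymptotics for quantum hypothesis testing, Ann.\ Statist.\ \textbf{42}, 171 (2014).
\bibitem{TH13} M.~Tomamichel and M.~Hayashi, A hierarchy of information quantities for finite block length analysis of quantum tasks, IEEE Trans.\ Inf.\ Theory \textbf{59}, 7693 (2013).
\bibitem{Str62} V.~Strassen, Asymptotische Absch\"atzungen in Shannons Informationstheorie, Trans.\ Third Prague Conf.\ Inf.\ Theory, 689 (1962).
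\bibitem{Pol10} Y.~Polyanskiy, \emph{Channel Coding: Non-Asymptotic Fundamental Limits}, PhD thesis, Princeton University (2010).
\bibitem{AW21} Y.~Altu\u{g} and A.~B.~Wagner, On exact asymptotics of the error probability in channel coding: symmetric channels, IEEE Trans.\ Inf.\ Theory \textbf{67}, 844 (2021).
\bibitem{Pol13} Y.~Polyanskiy, Saddle point in the minimax converse for channel coding, IEEE Trans.\ Inf.\ Theory \textbf{59}, 2576 (2013).
\bibitem{CL26} H.-C.~Cheng and P.-C.~Liu, Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics, arXiv:2606.06246.
\bibitem{Att26} \emph{Attaining the limits of quantum hypothesis testing: Optimal errors up to constant factors}, arXiv:2612.22836.
\bibitem{NS09} M.~Nussbaum and A.~Szko{\l}a, The Chernoff lower bound for symmetric quantum hypothesis testing, Ann.\ Statist.\ \textbf{37}, 1040 (2009).
\bibitem{Kos86} H.~Kosaki, Relative entropy of states: a variational expression, J.~Operator Theory \textbf{16}, 335 (1986).
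\bibitem{BHLP20} F.~G.~S.~L.~Brand\~ao, A.~W.~Harrow, J.~R.~Lee and Y.~Peres, Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements, IEEE Trans.\ Inf.\ Theory \textbf{66}, 5037 (2020).
\bibitem{MSW22} M.~Mosonyi, Z.~Szil\'agyi and M.~Weiner, On the error exponents of binary state discrimination with composite hypotheses, arXiv:2011.04645.
\bibitem{FFF24} K.~Fang, H.~Fawzi and O.~Fawzi, Generalized quantum asymptotic equipartition, arXiv:2411.04035.
\bibitem{BRT25} S.~Beigi, R.~Rubboli and M.~Tomamichel, Additivity of quantum relative entropies as a single-copy criterion, arXiv:2507.05696.
\bibitem{ZW26} C.~Zhu and X.~Wang, Quantum channel Stein theorem beyond definite causal order, arXiv:2609.30268.
\bibitem{GPZ14} O.~Gurel-Gurevich, Y.~Peres and O.~Zeitouni, Localization for controlled random walks and martingales, Electron.\ Commun.\ Probab.\ \textbf{19} (2014).
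\bibitem{CDP09} G.~Chiribella, G.~M.~D'Ariano and P.~Perinotti, Theoretical framework for quantum networks, Phys.\ Rev.~A \textbf{80}, 022339 (2009).
\bibitem{Juc74} A.-A.~A.~Jucys, Symmetric polynomials and the center of the symmetric group ring, Rep.\ Math.\ Phys.\ \textbf{5}, 107 (1974).
\bibitem{DR09} N.~Datta and R.~Renner, Smooth entropies and the quantum information spectrum, IEEE Trans.\ Inf.\ Theory \textbf{55}, 2807 (2009).
\bibitem{OV96} A.~Okounkov and A.~Vershik, A new approach to representation theory of symmetric groups, Selecta Math.\ \textbf{2}, 581 (1996).
\end{thebibliography}

\end{document}
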